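# Long cycles in polyhedral dichotomies

Claude

*Autonomous unpublished manuscript*

A cycle of a polyhedral dichotomy consists of $k$ regions of each class, repetitions allowed, whose labels have equal sums. If a cycle remains whatever hidden units are added, then no threshold network with one hidden layer realizes the dichotomy. Kenyon and Paugam-Moisy proved that, in the plane, cycles with $k=2$ decide realizability around a point and around infinity. We determine how large $k$ must be, in the worst case over dichotomies with $h$ essential hyperplanes. In $\mathbb R^3$ it is $\Theta(h)$ around a point, but $2^{\Theta(h)}$ around infinity. For fixed $d\ge4$ it is $2^{\Theta(h^{d-2})}$ in both cases. For realization on the whole of $\mathbb R^d$, it is $\Theta(h)$ if $d=2$ and $2^{\Theta(h^{d-1})}$ for fixed $d\ge3$.

## 1. Introduction

Two hidden layers of threshold units can realize any partition of $\mathbb R^d$ into two polyhedral classes, and several authors [1–4,7,15] have asked when one layer is enough. The classical negative answers exhibit a few regions whose inequalities stay inconsistent when hidden units are added. Kenyon and Paugam-Moisy [9] grade these obstructions by the number of regions in each class. The XOR configurations are 2-cycles, whereas the critical cycles of [1] have length at least 6. Their main results [9, theorems 15 and 18] show that 2-cycles account for every local failure in the plane, at a finite point as well as at infinity.

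In this article we find what replaces the number 2 in higher dimensions, and for global realization. The table gives the length of the cycles that must be examined, for $h$ essential hyperplanes and fixed $d$. The two entries equal to 2 come from [9]. The other seven are proved here.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| around a finite point | $2$ | $\Theta(h)$ | $2^{\Theta(h^{d-2})}$ |
| around infinity | $2$ | $2^{\Theta(h)}$ | $2^{\Theta(h^{d-2})}$ |
| on the whole space | $\Theta(h)$ | $2^{\Theta(h^2)}$ | $2^{\Theta(h^{d-1})}$ |

Our main contribution is the lower bounds, in sections 4 and 5. For these it is not enough to draw a long cycle. The rest of the space must be classified too, with few hyperplanes, in such a way that added hidden units can remove every short cycle. Section 6 gives the matching upper bounds.

A *polyhedral dichotomy* is a function $f:\mathbb R^d\to\{0,1\}$ which is constant on the open regions cut out by finitely many hyperplanes. Sets of measure zero are ignored. The hyperplanes across which $f$ changes value somewhere are *essential*. We write $\varepsilon=2f-1$. A *potential* is a function
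$$g=c+\sum_j w_j\operatorname{sgn}\ell_j ,$$
where the sum is finite and the $\ell_j$ are nonconstant affine forms. It is evaluated only off its hyperplanes $\ell_j=0$.

A one-hidden-layer network computes $f$ on an open set iff $\varepsilon g>0$ there for some potential $g$. We then say that $f$ is *realizable* on this set. It is *realizable around* $P\in\mathbb R^d\cup\{\infty\}$ if it is realizable on a neighborhood of $P$. The neighborhoods of $\infty$ are the complements of bounded sets.

## 2. Cycles and redundant hyperplanes

An *arrangement for $f$* is a finite family of oriented hyperplanes which includes the essential ones. Its other members are *redundant*. The *label* of a region is its vector of signs.

**Definition 1.** A *cycle of length $k\ge1$* in an arrangement for $f$ consists of $k$ regions of class 1 and $k$ regions of class 0, repetitions allowed, such that the two lists of labels have the same sum.

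If the hyperplanes of a potential $g$ belong to the arrangement, then the sum of $\varepsilon g$ over the regions of a cycle is zero.

We use Farkas' lemma in Gordan's form. Given finitely many integer vectors, exactly one of two things happens: some linear form is positive on all of them, or some nontrivial combination with nonnegative integer coefficients vanishes. Hence $f$ is realizable on $\mathbb R^d$ iff some arrangement for $f$ has no cycle.

Say that a region is *at $P$* if its closure contains $P$, and *at $\infty$* if it is unbounded. In the same way, $f$ is realizable around $P$ iff some arrangement has no cycle of regions at $P$.

**Definition 2.** The *order* $\kappa(f)$ is the least $k$ such that every arrangement for $f$ has a cycle of length at most $k$. It is infinite if there is no such $k$. For $P\in\mathbb R^d\cup\{\infty\}$, the *local order* $\kappa_P(f)$ is defined in the same way with cycles of regions at $P$.

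**Example 3.** The four-quadrant dichotomy has order 2. The dichotomy of [9, example 2] has a 2-cycle on its six essential lines. A seventh line removes all cycles, so its order is infinite.

Consider the dichotomies of $\mathbb R^d$ with at most $h$ essential hyperplanes. Let $K_d(h)$ be the supremum of $\kappa(f)$ over those which are not realizable on $\mathbb R^d$. Let $K_d^0(h)$ and $K_d^\infty(h)$ be the suprema of $\kappa_0(f)$ and $\kappa_\infty(f)$ over those which are not realizable around $0$ and around $\infty$, respectively.

**Theorem 4.** There are absolute constants $c_1,c_2>0$ such that the following hold whenever $h\ge c_2d$.

1. If $K=K_2(h)$ or $K=K_3^0(h)$, then $c_1h\le K\le c_2h$.
2. If $K=K_d^0(h)$ with $d\ge4$, or $K=K_d^\infty(h)$ with $d\ge3$, then
$$(c_1h/d)^{d-2}\le\log_2K\le(c_2h/d)^{d-2}.$$
3. If $d\ge3$, then
$$(c_1h/d)^{d-1}\le\log_2K_d(h)\le(c_2h/d)^{d-1}.$$

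Taking $d$ to be a small constant fraction of $h$ gives the following.

**Corollary 5.** If the dimension is unrestricted, a dichotomy with at most $h$ essential hyperplanes can have a finite local order as large as $2^{2^{\Omega(h)}}$.

The three problems are linked by a cone construction. Given $f$ on $\mathbb R^d$, define $\hat f$ on $\mathbb R^{d+1}$ by $\hat f(x_0,x)=f(x/x_0)$ for $x_0>0$, and $\hat f=1$ for $x_0<0$.

**Lemma 6.** The dichotomy $f$ is realizable on $\mathbb R^d$ iff $\hat f$ is realizable around $0$, and iff $\hat f$ is realizable around $\infty$. Moreover $\kappa(f)=\kappa_0(\hat f)=\kappa_\infty(\hat f)$. Hence
$$K_d(h)\le\min\{K_{d+1}^0(h+1),\ K_{d+1}^\infty(h+1)\}.$$

*Proof.* Around $0$, a hyperplane which avoids the origin gives a constant digit and can be deleted. Around $\infty$, translate every hyperplane to the origin. Following a ray from $0$ in a region of the translated arrangement, we reach an unbounded region of the original one with the same label and class.

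In both cases it is therefore enough to consider arrangements through the origin, and we may assume that they include $x_0=0$. All regions of class 0 lie in $x_0>0$, so all regions of a cycle do. The cycles are thus exactly those of the arrangement for $f$ induced on $x_0=1$. □

## 3. Related points of view

### 3.1. Boolean approach

For a fixed arrangement, cycles are classical. They appear as summability in threshold logic [12], as cyclicity in [13], and as trades in voting games [14]. No fixed length suffices for all Boolean functions [12,14], but these examples, read as dichotomies of orthants, need a growing dimension.

For $h$ Boolean variables, length $2^{O(h\log h)}$ always suffices [6]. Cramer's rule gives the same estimate for any fixed arrangement of $h$ hyperplanes. Theorem 4 exceeds this estimate already in $\mathbb R^3$, so the long cycles found here are an effect of the redundant hyperplanes.

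For dichotomies, Hassell Sweatman et al. [7] studied further inconsistencies in higher dimensions, and Mayoraz [11] proved that recognizing realizability is NP-hard in general. We know of no earlier estimate of the growth of the order in a fixed dimension.

### 3.2. Approximation approach

Gibson [3] had the idea of obtaining redundant hyperplanes from an approximation theorem. We use it to remove short cycles.

Let $F$ be a proper affine subspace, and let $\pi$ be an affine map onto some $\mathbb R^r$ with $\pi^{-1}(0)=F$. A function is *angular around $F$* if it has the form $\psi\circ\pi$, where $\psi$ is continuous off $0$ and $\psi(\lambda y)=\operatorname{sgn}(\lambda)\psi(y)$ for $\lambda\ne0$.

**Proposition 7.** (a) A continuous function on a compact set is a uniform limit of potentials.

(b) An angular function is a uniform limit, on the whole space, of potentials whose hyperplanes contain $F$.

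*Proof.* Part (a) is the universal approximation theorem for threshold units [8]. Part (b) is trivial for $r=1$. For $r\ge2$, every spherical harmonic $Y$ of odd degree satisfies
$$\int_{S^{r-1}}\operatorname{sgn}\langle u,y\rangle\,Y(u)\,du=\lambda Y(y)\qquad(|y|=1)$$
for some $\lambda\ne0$ [5, section 3.4]. These harmonics span a dense subspace of the odd continuous functions on the sphere. The Riemann sums of the integral are potentials. They converge uniformly, since the pieces of a fine partition which meet $y^\perp$ lie in a thin band. □

The next lemma is the source of all our lower bounds. Suppose that we are given finitely many disjoint *cells*, each a finite union of open polyhedra on which $f$ is constant. Let $Y$ be their union. Suppose also that some potential $g$ satisfies
$$g=0\ \text{ on }Y,\qquad \varepsilon g>0\ \text{ off }Y.\tag{1}$$
A *test function* is a function $\Phi$, constant on each cell, which is a uniform limit of potentials on $Y$. Its *margin* on a cell $C$ is $\varepsilon(C)\Phi(C)$.

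**Lemma 8.** If $\kappa(f)\le k$, then there are integers $n_C\ge0$ with $0<\sum_Cn_C\le2k$ such that
$$\sum_Cn_C\,\varepsilon(C)\Phi(C)=0\quad\text{for every test function }\Phi.\tag{2}$$
The same holds for $\kappa_\infty$ if (1) is required only outside a ball, and if the test functions are taken to be the functions, constant on each cell, which agree with a potential on $Y$ outside some ball.

*Proof.* There are finitely many candidate vectors $n$. Suppose that each of them violates (2), by an amount $e_n>0$, for some $\Phi_n$. Choose a potential $g_n$ within $e_n/(4k)$ of $\Phi_n$ on $Y$.

Take an arrangement which contains the walls of the cells and the hyperplanes of $g$ and of all the $g_n$. It has a cycle of length at most $k$. The sum of $\varepsilon g$ over this cycle is zero, so by (1) all its regions lie in cells. Let $n_C$ count those in $C$. The sum of $\varepsilon g_n$ over the cycle is zero too, which contradicts the choice of $g_n$.

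At infinity, evaluate the potentials at points of the unbounded regions lying outside the finitely many balls involved. □

## 4. Long cycles in $\mathbb R^d$

We place thin cones along the lines of a grid. Each grid line will carry one or two real variables, and the classes of the cones at a grid point will compare variables of two lines. The grid has about $M^{d-1}$ lines in each direction, but the construction uses only $O(dM)$ hyperplanes.

### 4.1. The cells

Let $d\ge2$. For $z\in\mathbb R^d$, put $z_0=z_{d+1}=0$ and $\delta_j=z_{j+1}-z_j$ for $0\le j\le d$. These forms sum to zero. For $1\le i\le d$, the forms $\delta_j$ with $j\ne i-1,i$ are coordinates on $\mathbb R^d/\mathbb Re_i$. Let $O_i$ be the set where they are all positive, and let $r_i=-\delta_{i-1}-\delta_i$ be their sum. Define
$$Z_i^+=O_i\cap\{\delta_{i-1}>3r_i\},\qquad Z_i^-=O_i\cap\{\delta_i>3r_i\}.$$
On both cones, $|\delta_{i-1}|$ and $|\delta_i|$ exceed $3r_i$.

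Let $U_i$ be the closure of $Z_i^+\cup(-Z_i^-)$, with the origin removed. It contains $e_i$. On $U_i$ we have $\delta_{i-1}>0>\delta_i$, and these two forms are strictly larger in absolute value than the other $\delta_j$. Hence the $2d$ cones $\pm U_i$ are pairwise disjoint.

If $d\ge3$, direction 1 has two *sectors*,
$$A=O_1\cap\{3\delta_2<r_1\},\qquad B=O_1\cap\{3\delta_2>2r_1\}.$$
Their closures meet only along $\mathbb Re_1$. In all other cases, direction $i$ has the single sector $O_i$.

For $p\in\{1,\dots,M\}^d$, let $Q_p=p+(-\frac1{16},\frac1{16})^d$. The cells are
$$C(p,i,\sigma,S)=Q_p\cap\bigl(p+(Z_i^\sigma\cap S)\bigr),$$
where $\sigma=\pm1$ and $S$ is a sector of direction $i$. Let $Y$ be their union.

**Lemma 9.** There is a family of $O(dM)$ hyperplanes which contains the walls of all the cells and the hyperplanes of a potential $g$ whose zero set is $Y$.

*Proof.* We first work at the origin. Brackets denote indicator functions. Put
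$$\omega_i=\tfrac12\bigl(\operatorname{sgn}(\delta_{i-1}-3r_i)-\operatorname{sgn}(\delta_i-3r_i)\bigr),$$
$$g_1=\sum_{j=0}^d[\delta_j<0]-1,\qquad g_2=\sum_{j=0}^d(-1)^j[\delta_j<0]-\sum_{i=1}^d(-1)^i\omega_i .$$
The equation $g_1=0$ says that exactly one $\delta_j$ is negative. It holds on every $Z_i^\pm$. Where $\delta_j$ is the only negative form, we have $\omega_j=[Z_j^+]$ and $\omega_{j+1}=-[Z_{j+1}^-]$, and the other $\omega_i$ vanish. Thus
$$g_2=(-1)^j\bigl(1-[Z_j^+]-[Z_{j+1}^-]\bigr)$$
there, terms with an index out of range being omitted. So the common zero set of $g_1$ and $g_2$ is the union of the $Z_i^\pm$.

If $d=2$, let $g_3=0$. Otherwise let
$$g_3=\operatorname{sgn}(3\delta_2-r_1)-\operatorname{sgn}(3\delta_2-2r_1),$$
which is nonzero exactly where $\rho=\delta_2/r_1$ lies between $\frac13$ and $\frac23$. On $Z_1^\pm$ it vanishes exactly in $A\cup B$. It vanishes on all the other cones:

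- On $Z_2^\pm$ we have $|r_1-\delta_2|<r_2<|\delta_2|/3$, so $\rho>\frac34$.
- On $Z_3^\pm$ we have $|r_1|\le r_3<|\delta_2|/3$, so $|\rho|>3$.
- On $Z_i^\pm$ with $i\ge4$ we have $r_1<0<\delta_2$, so $\rho<0$.

We have used $O(d)$ linear forms $\ell$, each with integer coefficients whose absolute values sum to at most 8. On $Q_p$, the integer nearest to $\ell(x)$ is $\ell(p)$. Hence a single step function of $\ell(x)$, with $O(M)$ jumps at integers and half-integers, equals $\operatorname{sgn}\ell(x-p)$ on every $Q_p$. Substitute these step functions in $g_1,g_2,g_3$.

Let $g_4(x)$ count the coordinates of $x$ which are at distance more than $\frac1{16}$ from $\{1,\dots,M\}$. All four potentials are bounded and integer-valued. For large $\Lambda$, the potential $g=\sum_{r=1}^4\Lambda^rg_r$ therefore vanishes exactly where all four do. □

Off $Y$, we give class 1 to the points where $g>0$ and class 0 to the others. Whatever classes the cells receive, the resulting dichotomy has $O(dM)$ essential hyperplanes and satisfies (1). Its class 0 is bounded, since $g_4$ dominates outside the cubes.

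Consider the functions whose value on $C(p,i,\sigma,S)$ is
$$\Phi=\alpha_p+\sigma\beta_{p,i}+\gamma_{L,S},\qquad L=p+\mathbb Re_i,\tag{3}$$
with arbitrary real parameters $\alpha,\beta,\gamma$.

**Lemma 10.** (a) Every function (3) is a test function.

(b) For every potential, there is a function (3) which agrees with it on a nonempty open part of each cell.

*Proof.* (a) We treat one parameter at a time. The closed cubes are disjoint, so proposition 7(a) handles $\alpha_p$.

Let $\psi$ be angular around $0$. Then $\psi(x-p)$ is continuous on the closed cubes other than that of $p$, and can be cancelled there by proposition 7(a). So the function equal to $\psi(x-p)$ on $Q_p$ and to 0 on the other cubes is a uniform limit of potentials. Choosing $\psi=1$ on $U_i$ and $\psi=0$ on the other $U_j$ handles $\beta_{p,i}$.

For $\gamma_{L,S}$, let $\psi$ be angular around $\mathbb Re_i$, equal to 1 on $S$ and to 0 on the other sector if there is one. Let $\zeta$ be an even continuous function of the direction of $z$, equal to 0 near $\pm U_i$ and to 1 on the other $\pm U_j$. Then $\psi\zeta$ is angular around $0$.

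The function $\psi(x-p)$ does not depend on the choice of $p\in L$. It is continuous on the closed cubes not centered on $L$, and we cancel it there. On each $Q_p$ with $p\in L$, we subtract $(\psi\zeta)(x-p)$. The result is 1 on the cells $C(p,i,\pm1,S)$ with $p\in L$, and 0 on all other cells.

(b) In each sector $S$, choose a vector $y_S$ parallel to no hyperplane of the potential. For small $\eta>0$, the point $x=p+\sigma\eta e_i+\eta^2y_S$ lies in $C(p,i,\sigma,S)$. Let $\ell$ be a form of the potential, with linear part $\vec\ell$. With the convention $\operatorname{sgn}0=0$,
$$\operatorname{sgn}\ell(x)=\operatorname{sgn}\ell(p)+\sigma\,[\ell(p)=0]\operatorname{sgn}\vec\ell(e_i)+[\ell|_L=0]\operatorname{sgn}\vec\ell(y_S).$$
This has the form (3), and so does any linear combination of such terms and a constant. □

### 4.2. Contacts

A grid line with one sector has one *value*, its parameter $\gamma$. At each of its grid points, both of its cells are *active* for this value.

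A line with two sectors has three values,
$$\mathrm{lo}=\gamma_{L,A},\qquad\mathrm{hi}=\gamma_{L,B},\qquad\mathrm{mid}=\tfrac12(\mathrm{lo}+\mathrm{hi}).$$
Write $A^\pm,B^\pm$ for its four cells at a grid point. The active cells are $A^+,A^-$ for lo, $B^+,B^-$ for hi, and $A^+,B^-$ for mid.

**Definition 11.** Let $\lambda$ and $\lambda'$ be values of two distinct lines through $p$. The *contact* $\lambda>\lambda'$ at $p$ gives class 1 to the active cells of $\lambda$, and class 0 to those of $\lambda'$. The remaining cells of these two lines at $p$ get class 0 in sector $A$ and class 1 in sector $B$. The *slack* of the contact is $\lambda-\lambda'$.

We place at most one contact at each grid point. The cells not classified by a contact are *idle*, and get class 1 iff $\sigma=1$. An idle cell has $n_C=0$ in (2), as one sees by taking $\beta_{p,i}=1$ and all other parameters zero.

**Lemma 12.** (a) If a function (3) has positive margins on the cells of a contact, then $\lambda>\lambda'$.

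(b) Fix the parameters $\gamma$. If the contact involves a line with two sectors, assume that $\Delta=\mathrm{hi}-\mathrm{lo}\ge|\lambda-\lambda'|$ on this line. Then $\alpha_p$ and the $\beta_{p,i}$ can be chosen so that every cell of the contact has margin at least $(\lambda-\lambda')/2$, whatever the sign of this number.

*Proof.* The means of $\Phi$ on the two active pairs are $\alpha_p+\lambda$ and $\alpha_p+\lambda'$. This gives (a).

For (b), take $\alpha_p=-(\lambda+\lambda')/2$. Take $\beta_{p,i}=\Delta/2$ if the line takes part through its value mid, and $\beta_{p,i}=0$ otherwise. All four active cells then have margin $(\lambda-\lambda')/2$. On an inactive cell, $\Phi$ differs from its value on the active cells of the same line by $-\Delta$ in sector $A$ and by $+\Delta$ in sector $B$. The margin there is at least $\Delta-|\lambda-\lambda'|/2\ge|\lambda-\lambda'|/2$. □

### 4.3. The plane

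The first example follows the pattern of the critical cycle of [1].

**Theorem 13.** For $M\ge2$, some nonrealizable dichotomy of $\mathbb R^2$ has $O(M)$ essential lines and order at least $M$.

*Proof.* Let $a_j$ and $b_j$ be the values of the lines $x_2=j$ and $x_1=j$, with indices taken cyclically in $\{1,\dots,M\}$. Place the contact $a_j>b_j$ at $(j,j)$ and the contact $b_j>a_{j+1}$ at $(j,j+1)$. These inequalities are inconsistent, so $f$ is not realizable, by lemmas 10(b) and 12(a).

Suppose that $\kappa(f)\le k$, and let $n_p$ be the sum of the $n_C$ of lemma 8 over the cells at $p$. By (2) and lemma 12(b), the sum of the slacks with weights $n_p$ is nonpositive for all $a$ and $b$. Being linear, it vanishes identically. Thus the $2M$ contacts have equal weights. These are not all zero, so $2k\ge2M$. □

### 4.4. Three dimensions and more

**Theorem 14.** Let $d\ge3$ and $m\ge4$. There is a nonrealizable dichotomy $f$ of $\mathbb R^d$, with $O(dm)$ essential hyperplanes and a bounded class 0, such that
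$$\kappa(f)\ge2^{(m-3)m^{d-2}-1}.$$

*Proof.* We write down an inconsistent system whose refutation needs large multipliers, express it by contacts, and then apply lemma 8.

*The system.* Let $q=m-3$ and $N=m^{d-2}$. For each $1\le\tau\le N$, take the $m$ variables $b_\tau,y_{\tau,0},\dots,y_{\tau,q},b'_\tau$. The *inner* inequalities are
$$y_{\tau,j}>\tfrac12(y_{\tau,j+1}+b_\tau)\quad(0\le j<q),\qquad b'_\tau>b_\tau,\qquad b_1>y_{1,0},\qquad y_{N,q}>b'_N .$$
The *links* are
$$y_{\tau,q}>y_{\tau+1,0},\qquad b_{\tau+1}>b'_\tau\qquad(\tau<N).$$
This system is modelled on the "winning streak" Markov chain [10].

Each variable $v$ is the left side of exactly one inequality. Let $s_v$ be the left side minus the right side. A variable of smallest value has $s_v\le0$, so the system is inconsistent.

Suppose that $\sum_v\pi_vs_v$ vanishes identically, with integers $\pi_v\ge0$ not all zero. If $\pi_v>0$, then $\pi_w>0$ for every $w$ on the right side of the inequality of $v$. Every variable can be reached from every other in this way, so all $\pi_v\ge1$. The coefficients of the $y$'s give $\pi_{y_{\tau,j}}=2\pi_{y_{\tau,j+1}}$ and $\pi_{y_{\tau,q}}=\pi_{y_{\tau+1,0}}$. Hence
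$$\pi_{y_{1,0}}\ge2^{qN}.\tag{4}$$

*The contacts.* Take $M=5m$ and write grid points as $(p_1,p_2,t)$. Call the lines of direction $e_1$ *rows*, and those of direction $e_2$ *columns*. List $\{1,\dots,m\}^{d-2}$ as $t_1,\dots,t_N$, so that consecutive terms differ by 1 in a single coordinate.

In the slice $t=t_\tau$, the columns $p_1=1,\dots,m$ carry the variables $b_\tau,y_{\tau,0},\dots,y_{\tau,q},b'_\tau$. They appear in this order if $\tau$ is odd, and in reverse order if $\tau$ is even.

The two variables of a link $v>w$ then have the same $p_1$. Their slices differ in one coordinate $x_i$, which takes values $a$ and $a+1$. Use the line of direction $e_i$ which meets both columns at $p_2=a$. If $u$ is its value, place the contacts $v>u$ and $u>w$. This line determines the link, so different links use different lines. No variable is in two links, so these contacts are at distinct points. For any $v$ and $w$, we can choose $u$ so that both slacks equal $s_v/2$.

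A slice has at most $m$ inner inequalities. Write each as $v>\frac12(w+w')$, allowing $w=w'$. Give it four rows of its own in the slice, with $m<p_2\le5m$. Give it also four columns of its own, with $m<p_1\le5m$ and values $u_1,\dots,u_4$. Place the following twelve contacts at the intersections of the lines concerned:
$$\mathrm{lo}_1>w,\qquad v>\mathrm{lo}_2,\qquad\mathrm{lo}_3>w',\qquad v>\mathrm{lo}_4,$$
$$\mathrm{mid}_2>u_1>\mathrm{mid}_1,\qquad\mathrm{hi}_3>u_2>\mathrm{hi}_2,\qquad\mathrm{mid}_4>u_3>\mathrm{mid}_3,\qquad\mathrm{hi}_1>u_4>\mathrm{hi}_4 .$$
Each row has its three contacts on three distinct columns, so no grid point is used twice.

Add the twelve slacks, counting twice the four which involve mid. The sum is $2v-w-w'=2s_v$. Hence the contacts imply $s_v>0$.

Conversely, for any $v,w,w'$, all twelve slacks can be made equal to $s_v/8$. Choose $\mathrm{hi}_1$ freely. Eleven of the equations determine in turn the four values lo, then $u_1,\mathrm{hi}_2,u_2,\mathrm{hi}_3,u_3,\mathrm{hi}_4,u_4$. The twelfth follows from the weighted sum, whose weights total 16. All four values hi tend to $+\infty$ with $\mathrm{hi}_1$, so we can also meet the hypothesis of lemma 12(b).

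*The order.* The contacts imply an inconsistent system. By lemmas 10(b) and 12(a), $f$ is not realizable.

Suppose that $\kappa(f)\le k$. Let $n_v$ be the sum of the $n_C$ of lemma 8 over the cells of the contacts which express $s_v>0$. Give arbitrary values to the variables of the system. By lemma 12(b), some test function has, for every $v$, margin at least $s_v/16$ on these cells if the inequality is inner, and at least $s_v/4$ if it is a link.

Put $\pi_v=n_v$ in the first case and $\pi_v=4n_v$ in the second. Equation (2) gives $\sum_v\pi_vs_v\le0$ for all values of the variables, so this linear form is zero. By (4), $2k\ge n_{y_{1,0}}\ge2^{qN}$. □

## 5. Long cycles at infinity, in $\mathbb R^3$

In the plane, infinity behaves like a finite point [9]. In $\mathbb R^3$ it does not. Each direction has two ends, and the difference of a potential between these ends is a variable shared by all lines of that direction. We use such variables to double the weight of a plane repeatedly.

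**Theorem 15.** For $m\ge2$, there is a dichotomy $f$ of $\mathbb R^3$, with at most $22m+6$ essential planes, which is not realizable around $\infty$ and satisfies $\kappa_\infty(f)\ge2^m$.

*Proof.* We build $4m$ tubes, describe the potentials far along them, and then choose the classes.

*The tubes.* Take planes $G_j=\{\ell_j=0\}$ through the origin, indexed modulo $2m$, any three of which meet only in $0$. Let $u_j$ span $G_j\cap G_{j+1}$. Call a plane or a slab *$j$-generic* if it is parallel to $u_j$ and to no other $u_{j'}$.

Choose two *axes* parallel to $u_j$, one in $G_j$ and one in $G_{j+1}$. They should be different from $G_j\cap G_{j+1}$ and should span a $j$-generic plane. Let $\Sigma_j$ be a thin slab around this plane. Let $\Sigma_j'$ and $\Sigma_j''$ be disjoint, parallel, thin $j$-generic slabs around the first and the second axis. The *entry tube* is $\Sigma_j\cap\Sigma'_j$, and its *main plane* is $G_j$. The *exit tube* is $\Sigma_j\cap\Sigma''_j$, and its main plane is $G_{j+1}$.

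Through each axis, draw two $j$-generic planes $\lambda=0$ and $\lambda'=0$ which avoid the other axis. Make the slabs so thin that these two planes and the main plane miss the other tube of direction $u_j$.

These three planes cut their tube into six sectors. Let $\ell$ be the form of the main plane. Orient $\lambda$ and $\lambda'$ to be positive on the middle sector of the side $\ell>0$, and put
$$\chi=\operatorname{sgn}\ell-\tfrac12(\operatorname{sgn}\lambda+\operatorname{sgn}\lambda').$$
Thus $\chi=\operatorname{sgn}\ell$ on the four sectors adjacent to the main plane, and $\chi=0$ on the other two.

Outside a large cube, the tubes are disjoint and each has two ends. Let $\sigma=\pm1$ denote the end in direction $\sigma u_j$. A cell is the part of a tube outside the cube with given $(\sigma,\chi)$. All points outside the cells get class 1. We have used 11 planes for each $j$, and 6 for the cube.

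*Condition (1).* For each $j$, take $2m-1$ further $j$-generic slabs containing both tubes, in new and pairwise distinct directions. Let $q_j$ be the sum of the indicators of these slabs and of $\Sigma_j,\Sigma'_j,\Sigma''_j$. It equals $2m+1$ on the two tubes and is smaller elsewhere. It is at most 1 outside some cylinder $B_j$ of direction $u_j$ with bounded cross-section.

Outside a large ball, $q_{j'}=0$ on $B_j$ for all $j'\ne j$. Hence $g=2m+1-\sum_jq_j$ satisfies (1) outside a ball.

*The test functions.* Consider the functions given, on a tube $T$ of direction $u_j$ with main plane $G_i$, by
$$\Phi=t_T+\sigma a_j+\chi w_i,\tag{5}$$
with arbitrary parameters $t,a,w$. Each of them agrees with a potential on the tubes, outside a ball. We check this one parameter at a time.

- For $t_T$, use the indicator of $\Sigma'_j$ or of $\Sigma''_j$.
- For $a_j$, take a linear form $\mu$ with $j$-generic kernel, and a linear form $\mu'$ with $\mu'(u_j)>0$. Use $\frac12(\operatorname{sgn}(\mu+\eta\mu')-\operatorname{sgn}(\mu-\eta\mu'))$ with $\eta>0$ small.
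- For $w_i$, use $\operatorname{sgn}\ell_i$ minus half the sum of the four signs $\operatorname{sgn}\lambda,\operatorname{sgn}\lambda'$ of the two tubes with main plane $G_i$. The unwanted contributions are of two kinds. A plane which misses a tube gives a constant on it. A plane not parallel to $u_j$ gives the same multiple of $\sigma$ far along both tubes of direction $u_j$. The first two items cancel these terms.

Conversely, take any potential, and let $w_i$ be its weight on $\operatorname{sgn}\ell_i$. Evaluate it far along the axis of $T$ and close to this axis. The planes not parallel to $u_j$ contribute $\sigma a_j$, where $a_j$ depends only on $j$. The constant term and the parallel planes which avoid the axis contribute a constant $t_T$.

The planes containing the axis cancel in the mean of two points which are symmetric about the axis. For two nearly symmetric points just on the same side of the main plane, all of them cancel except the main plane. So the value (5) on each cell is the mean of two values taken by the potential arbitrarily far out in that cell. If $f$ is realizable around $\infty$, some function (5) therefore has all its margins positive.

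*The classes.* In the following table, $0\le j<2m$ and $a=a_j$. We write $w=w_j$ for an entry tube and $w=w_{j+1}$ for an exit tube.

| tube $T$ | cells of class 1 | marked cells $(\sigma,\chi)$ | $s_T$ | $t_T^*$ |
|---|---|---|---|---|
| entry, $j<m$ | $\sigma=1$ | $(1,-1),\ (-1,1)$ | $a-w$ | $0$ |
| exit, $j<m$ | $\chi\ge0$ | $(-1,0),\ (1,-1)$ | $w/2-a$ | $w/2$ |
| entry, $j\ge m$ | $\sigma=1$ and $\chi\ge0$ | $(1,0),\ (-1,1)$ | $a-w/2$ | $-w/2$ |
| exit, $j\ge m$ | $\chi=1$, or $(\sigma,\chi)=(1,0)$ | $(-1,1),\ (1,-1)$ | $w-a$ | $0$ |

In each line, $s_T$ is the mean of the margins of (5) on the two marked cells. Both margins equal $s_T$ when $t_T=t^*_T$. If all $s_T$ were positive, the first two lines would give $w_m>2^mw_0$ and the last two would give $w_m<2^mw_0$. So $f$ is not realizable around $\infty$.

Now take $t_T=t^*_T$. All the $s_T$ vanish at the point
$$w_j=2^{\min(j,\,2m-j)},\qquad a_j=\min(w_j,w_{j+1}).$$
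At this point, $\Phi/a$ equals $\sigma+\chi$, $1+\sigma+2\chi$, $-1+\sigma+2\chi$ and $\sigma+\chi$ in the four lines of the table. Thus all unmarked cells have positive margins. In a neighborhood of this point, every margin on $T$ is therefore at least $s_T$.

Suppose that $\kappa_\infty(f)\le k$, and let $n_T$ be the sum of the $n_C$ of lemma 8 over the cells of $T$. By (2), the linear form $\sum_Tn_Ts_T$ is nonpositive near one of its zeros, so it vanishes identically.

The coefficient of $a_j$ shows that the two tubes of direction $u_j$ have the same weight $n_j$. The coefficients of the $w_j$ show that $(n_0,\dots,n_{2m-1})$ is a positive integer multiple of
$$(2^{m-1},\dots,2,1,1,2,\dots,2^{m-1}).$$
Hence $2k\ge4(2^m-1)$, and $k\ge2^m$. □

## 6. Matching upper bounds

The proof of [9, theorem 15] applies Farkas' lemma and then pairs opposite regions. We do the same with flags of faces in place of regions. The pairing removes the most numerous variables, which is what yields the exponent $d-2$.

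### 6.1. Cycles of flags

We treat both local problems with an arrangement $\mathcal A$ of linear hyperplanes in a space $V$ of dimension $n$.

- If $P=0$, let $V=\mathbb R^d$. Let $\mathcal A$ consist of the coordinate hyperplanes and the essential hyperplanes through $0$. Each region gets the class that $f$ has on it near $0$.
- If $P=\infty$, identify $\mathbb R^d$ with $\{x_0=1\}$ in $V=\mathbb R^{d+1}$. Let $\mathcal A$ consist of $H_\infty=\{x_0=0\}$ and the linear spans of the coordinate and essential hyperplanes. The regions in $x_0>0$ inherit a class.

In both cases the hyperplanes meet only in $0$. A *flat* is an intersection of hyperplanes of $\mathcal A$, the space $V$ included. A *face* is a nonempty set of points with a given vector of signs in $\{-,0,+\}$.

A *flag* $\phi$ is a chain of faces $\{0\}=\xi_0,\xi_1,\dots,\xi_n$, each in the closure of the next, with $\dim\xi_j=j$. Let $F_j$ be the span of $\xi_j$. The $j$th *step* $s_j$ is the open half of $F_j$, bounded by $F_{j-1}$, which contains $\xi_j$.

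If $P=0$, all flags are *admissible*. If $P=\infty$, a flag is admissible when $\xi_1\subset H_\infty$ and $\xi_n\subset\{x_0>0\}$.

Let $W$ be the vector space generated by a symbol $[*]$ and by symbols $[s]$ for the steps, subject to $[-s]=-[s]$. The *vector* of an admissible flag is
$$\varepsilon(\xi_n)\bigl([*]+[s_1]+\dots+[s_n]\bigr).$$
A *flag cycle* is a nonempty multiset of admissible flags whose vectors sum to zero. It has equally many flags of each class.

**Lemma 16.** (a) If there is a flag cycle of $2k$ flags, then $\kappa_P(f)\le k$.

(b) If there is no flag cycle, then $f$ is realizable around $P$.

*Proof.* (a) Choose $v_s\in s$ for each step, with $v_{-s}=-v_s$. Put $x_\phi=\sum_j\eta^jv_{s_j}$. For a nonzero linear form $\ell$, let $\theta_\ell(s)=\operatorname{sgn}\ell(v_s)$ if $\ell$ vanishes on the subspace bounding $s$, and let $\theta_\ell(s)=0$ otherwise.

For small $\eta>0$, the first nonzero $\ell(v_{s_j})$ determines the sign of $\ell(x_\phi)$. Hence
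$$\operatorname{sgn}\ell(x_\phi)=\sum_j\theta_\ell(s_j).$$
For the forms of $\mathcal A$, this is also the sign on $\xi_n$, so $x_\phi\in\xi_n$. Since $\theta_\ell(-s)=-\theta_\ell(s)$, the points of a flag cycle give a cycle for any finite family of linear hyperplanes, once $\eta$ is small.

If $P=0$, these points tend to $0$, and hyperplanes avoiding $0$ give constant digits. If $P=\infty$, the corresponding points of $\{x_0=1\}$ tend to infinity with constant labels. Their regions are therefore unbounded.

(b) By Farkas' lemma, some linear form $w$ on $W$ is positive on the vectors of all admissible flags. For a flat $F$, let $\mathcal A_F$ consist of the hyperplanes containing $F$. The *weight* of a chain of faces of $\mathcal A_F$, with consecutive dimensions, is the sum of $w$ over its steps.

By decreasing induction on $\dim F$, we construct a function $g_F$ on the regions of $\mathcal A_F$. It is odd, invariant under positive scaling and under translation by $F$, and has the following two properties.

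1. The number $g_F(x)$ is a convex combination of weights of chains from $F$ to the region of $x$.
2. For $u\in V$, let $G$ be the smallest flat containing $F$ and $u$. Then $g_F-g_G$ extends continuously to a neighborhood of $u$.

Put $g_V=0$, and let $F\ne V$. The *star* of a face $\xi$ of $\mathcal A_F$ is the union of the faces whose closures contain $\xi$. The stars of the faces $\xi\ne F$ form an open cover of the unit sphere of $V/F$. Take a continuous partition of unity $(\rho_\xi)$ with closed supports in these stars. By averaging, arrange that $\rho_{-\xi}(-x)=\rho_\xi(x)$.

Choose a chain from $F$ to each $\xi$, with opposite chains for opposite faces, and let $c_\xi$ be its weight. Writing $\langle\xi\rangle$ for the span of $\xi$, set
$$g_F=\sum_{\xi\ne F}\rho_\xi\,\bigl(c_\xi+g_{\langle\xi\rangle}\bigr).$$
This function has the required symmetries. The faces in the star of $\xi$ correspond to the faces of $\mathcal A_{\langle\xi\rangle}$, with the same spans and steps. So chains can be concatenated, which gives property 1.

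Property 2 is trivial if $u\in F$. Otherwise, only the terms with $u$ in the star of $\xi$ contribute near $u$. For these terms, $G$ is also the smallest flat containing $\langle\xi\rangle$ and $u$. Hence $g_F-g_G=\sum\rho_\xi(c_\xi+g_{\langle\xi\rangle}-g_G)$ is continuous near $u$, by induction.

Next, define $\psi_F$ by the relations $g_F=\sum_{G\supseteq F}\psi_G$, so that $\psi_V=0$. We claim that $\psi_F$ is angular around $F$. Let $u\notin F$, and let $G$ be as in property 2. Then
$$\psi_F=(g_F-g_G)-\sum_{G'\supsetneq F,\ u\notin G'}\psi_{G'}$$
is continuous near $u$, by decreasing induction. This proves the claim. By proposition 7(b), the function $\Psi=w([*])+g_{\{0\}}$ is a uniform limit of potentials.

If $P=0$, property 1 shows that $\varepsilon\Psi$ is bounded below by a positive constant. If $P=\infty$, the same is true in the directions of $x_0>0$ close to $H_\infty$. Indeed, only faces $\xi\subset H_\infty$ have $\rho_\xi\ne0$ there, so only admissible flags occur. In both cases, a close enough approximation of $\Psi$ realizes $f$ around $P$. □

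### 6.2. Shortening a cycle of flags

**Theorem 17.** Let $d\ge3$. Let $f$ have at most $h$ essential hyperplanes, and suppose that it is not realizable around $P\in\{0,\infty\}$. Then
$$\kappa_P(f)\le6(N+1)(12d+24)^N,\qquad\text{where}\quad N=2d\sum_{j=0}^{d-2}\binom{h+d+1}{j}.$$
If $d=3$ and $P=0$, then $\kappa_0(f)\le8h+28$.

*Proof.* By lemma 16(b) there is a flag cycle. We split it into small *packets* in which the first steps cancel.

*Packets for $P=0$.* Match the flags in pairs whose second steps cancel. The two flags of a pair share $F_1$ and $F_2$, so their first steps contribute $0$ or $\pm2[s_1]$. Match the pairs with opposite nonzero contributions. We obtain packets of 2 or 4 flags in which all first and second steps cancel.

*Packets for $P=\infty$.* Match the flags with $F_2\subset H_\infty$ by their second steps. Match the other flags by their third steps. The flags of such a pair share $F_2$, and hence also $F_1=F_2\cap H_\infty$. Their second steps contribute $0$ or $\pm2[s_2]$, and we match these pairs again to cancel the nonzero contributions.

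We now have groups of 2 or 4 flags with a common $F_1$, whose first steps contribute $0$, $\pm2[s_1]$ or $\pm4[s_1]$. A multiset of numbers from $\{0,\pm2,\pm4\}$ with sum zero splits into parts of size at most 3 with sum zero. This gives packets of at most 12 flags.

*Counting the remaining steps.* Consider a step bounded by a flat of codimension $j$. Up to sign, it is determined by $j$ hyperplanes, one of which is marked. The steps which survive in a packet have $j\le d-2$, except for the third steps with $F_2\subset H_\infty$ when $P=\infty$. These have $j=d-1$, but one of their hyperplanes can be taken to be $H_\infty$. So the vectors of the packets involve at most $N$ coordinates of $W$ in all.

These vectors are integral, have $\ell_1$-norm at most $12(d+2)$, and sum to zero. A nonnegative dependency among them with minimal support involves at most $N+1$ vectors. By Cramer's rule, its coefficients can be taken to be integers at most $(12d+24)^N$. Lemma 16(a) gives the first bound.

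*The case $d=3$, $P=0$.* Let $h'=|\mathcal A|\le h+3$. The two flags of a pair share the plane $F_2$, so their third steps are equal or opposite. The vector of a packet therefore has the form $2(\alpha[*]+u)$. Here $\alpha$ is an integer, and $u\in\mathbb Z^{h'}$ records the third steps, with $\|u\|_1\le2$.

Split the packets into *blocks*, that is, minimal nonempty multisets whose vectors $u$ sum to zero. We claim that a block has at most $2h'+1$ packets. This is clear if it contains a zero vector. Otherwise, start with a vector $a+b_1$, where $b_1$ is a signed unit vector. If the block has a vector of norm 1, start with it and take $a=0$. If not, $a$ is a signed unit vector too.

As long as the partial sum $a+b_i$ is nonzero, it has a positive scalar product with $b_i$. Some unused vector then has a negative scalar product with $b_i$, and so has the form $-b_i+b_{i+1}$. Here $b_{i+1}$ is a signed unit vector, or is zero, which can happen only if $a=0$. Add this vector and continue. By minimality, the partial sums are distinct and the process uses the whole block. There are only $2h'+1$ possible $b_i$, which proves the claim.

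A block thus has at most $4(2h'+1)$ flags. Its vector is $2\alpha[*]$, where $2|\alpha|$ is at most its number of flags. If some block has $\alpha=0$, it is a flag cycle. Otherwise, both signs of $\alpha$ occur, and there are two cases.

- Some opposite regions $R$ and $-R$ have the same class. A flag ending in $R$ and its negative then have total vector $2\varepsilon(R)[*]$. Add $|\alpha|$ copies of this pair to a block of the opposite sign.
- Opposite regions always have different classes. Negating all the flags of a block then changes its vector to $-2\alpha[*]$. Take the block together with its negative.

In all cases we obtain a flag cycle with at most $8(2h'+1)$ flags. Hence $\kappa_0(f)\le4(2h'+1)\le8h+28$. □

*Proof of theorem 4.* For the lower bounds, choose $M$ or $m$ as large as $h$ allows. Theorems 13 and 14 give the bounds on $K_d$. Lemma 6 transfers them to $K^0_d$ for $d\ge3$ and to $K^\infty_d$ for $d\ge4$. Theorem 15 gives the bound on $K_3^\infty$.

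For the local upper bounds, apply theorem 17 with the estimate
$$N\le2d\left(\frac{e(h+d+1)}{d-2}\right)^{d-2}.$$
Factors polynomial in $d$ are absorbed by $c_2^{\,d-2}$. Lemma 6 then gives the upper bounds on $K_d$. □

## 7. Conclusion

The two local theorems of [9] do not extend beyond the plane, even if 2-cycles are replaced by cycles of any fixed length. They do extend if the length may depend on the number of essential hyperplanes, and theorem 4 gives the growth that is necessary and sufficient. The bounds are tight up to a constant factor in the two linear cases, and up to a constant factor in the exponent, for each fixed dimension, in the others. At this precision, dimension three is the only one in which a finite point and the point at infinity behave differently. The exact constants remain to be found.
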